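\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{The Sample Complexity of Combinatorial Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the components of a data set hide one another, how much data is needed to recover them? We study this question in the model of Blum and Ravichandran, where an image shows $k$ out of $m$ unknown strings, each of length at most $s$, placed at random on a canvas of $d$ pixels. For strings in which no substring of length $w$ repeats, they learn the dictionary from $O(2^k m\ln(ms))$ images, provided that $d=\Omega(mk2^k)$ and every string has length at least $6wk$. First, we give an efficient algorithm that needs neither condition and tolerates adversarial depth orders. Under their conditions it uses $O(N\ln m)$ images, where $N=\frac mk(1+\frac sd)^k$. We then prove lower bounds. For polynomially related parameters and under mild side conditions, the sample complexity is $N\exp(\Theta(kL/d))$ up to a factor $O(\ln m)$, where $L=\min\{s,\,w+\frac{wks}{d\ln d}\}$, and it is $\Theta(N\ln m)$ when $kL=O(d)$. In particular, in crowded images, learning the objects can take far more samples than seeing all of their pieces.
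\end{abstract}

\section{Introduction}

Dictionary learning asks for a small collection of components from which every item in a data set can be assembled. In the classical problem the components are added together, so each leaves a trace in every item that uses it. Opaque components behave differently. One may be hidden entirely, and fragments of several others may line up to look like something that is not there.

Blum and Ravichandran \cite{BR} introduced a one-dimensional model of this situation. There are $m$ unknown strings, called objects, of length at most $s$. An image is made by dropping $k$ of them at random positions on a canvas of $d>2s$ pixels, with objects in front hiding those behind. The objects are $w$-well-structured, meaning that any $w$ consecutive symbols identify an object and a position in it. Their main learning theorem \cite[Section 3.3]{BR} recovers all objects from $O(2^km\ln(ms))$ images, assuming that
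\begin{equation}\label{eq:old}
\text{every object has length at least }6wk \qquad\text{and}\qquad d+s-2\ge 16\,mk\,2^k .
\end{equation}
The second assumption restricts $k$ to at most $\log_2 d$. It ensures that a piece of a true object appears more often than a string spliced from two objects. In crowded images this can be false, since a splice of two front objects can be much more common than any piece of a rear object.

In this work, we remove both assumptions and determine how many images are needed. The baseline is
\[
N=\frac mk\Big(1+\frac sd\Big)^k ,
\]
the expected number of images until a given pixel of the rearmost object is seen, when all objects have length $s$. Our main contributions are:
\begin{itemize}
\item an efficient algorithm for every $k\le m$, every $d>2s$ and every well-structured dictionary, even if an adversary chooses the depth orders after seeing all positions (Theorem~\ref{thm:upper}).
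\item a bound of $O(N\ln m)$ images under \eqref{eq:old}, which improves on \cite{BR} by a factor $\Omega(k(4/3)^k)$ and is optimal up to a constant factor under mild side conditions (Corollary~\ref{cor:old} and Theorem~\ref{thm:lower}).
\item a lower bound showing that the further exponential factor our algorithm pays in crowded images is necessary, up to the constant in its exponent, when the parameters are polynomially related (Corollary~\ref{cor:tight}). This also separates learning with and without endpoint markers.
\end{itemize}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:learning} develops the algorithm, beginning with two easier cases, and Section~\ref{sec:lower} gives the lower bounds. We outline the longer proofs in the text and give them in full in the appendices.

\paragraph{Related Work} The closest work is \cite{BR}, and we know of no later published improvement of its learning theorem. Besides the model, we take from it the computation of the probability that a segment is unobstructed, the use of a frequency threshold, and the idea of locating the ends of objects next to the background. That paper also observes that an exponential dependence on $k$ is unavoidable for large objects; Lemma~\ref{lem:lbcover} makes this quantitative. Random occlusion has a longer history in the dead leaves model (see \cite{GR}).

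Several ideas come from shotgun sequencing. There, coverage gives a basic lower bound \cite{LW}, which is essentially attained for random genomes once reads are long enough \cite{MBT}. Repeats give a second obstruction \cite{Ukk,BBT}, which we adapt in Lemma~\ref{lem:lbrepeat}. Spliced reads are filtered in practice using their abundance and their resemblance to other reads \cite{UCHIME}. The main new ingredients here are a bound on the probability that short fragments imitate a given string (Lemma~\ref{lem:forgery}) and a construction in which such imitations obstruct every learner (Lemma~\ref{lem:lbforge}).

\section{Notation, Preliminaries, and Definitions}\label{sec:prelim}

\subsection{Notation}
A \emph{dictionary} is a set of $m\ge2$ objects, which are strings over $\{0,\dots,c-1\}$ with $c\ge2$. The background has a separate color $b$. We write $|x|$ for the length of $x$, and $x[i:j]$ for its symbols $i$ through $j$, counting from $1$. Besides $N$, we use
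\[
\lambda=\frac{ks}{d},\qquad \gamma=\frac{2k}{d},\qquad \mu=\frac{\gamma}{m}.
\]

\paragraph{Assumptions} Throughout, $1\le k\le m$, and all objects have length at most $s<d/2$. Implied constants are absolute unless we say otherwise.

\subsection{Structural Properties}
\begin{definition}[$w$-well-structured \cite{BR}]
A dictionary is \emph{$w$-well-structured} if all objects have length at least $w$ and no string of length $w$ occurs at two different locations, whether in one object or in two.
\end{definition}

All our dictionaries are $w$-well-structured. The \emph{head} of an object $o$ is $o[1:w]$. A string is \emph{repeat-free} if it does not contain $b$ and no string of length $w$ occurs in it twice. Thus every substring of an object is repeat-free.

\subsection{Image Generation}
We use the open room, uniform, distinct background model of \cite{BR}. The canvas has pixels $1,\dots,d$. A \emph{placement} $(o,t)$ puts object $o$ on positions $t,\dots,t+|o|-1$, and $t$ is its \emph{endpoint}.

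\begin{definition}[Layout and image]
A \emph{layout} consists of a uniformly random set of $k$ objects, each object $o$ placed at an independent uniform endpoint in $\{-|o|+1,\dots,d\}$. A \emph{scene} is a layout together with a front-to-back order of its placements. The \emph{owner} of a pixel is the frontmost placement that covers it. The \emph{image} shows at each pixel the corresponding symbol of its owner, or $b$ if it has none.
\end{definition}

In the partially random model of \cite{BR}, the depth order obeys arbitrary ordering constraints. Our upper bound allows more: the layouts are independent, but an adversary may see all of them before ordering each one. Our lower bounds use only a fixed order of the dictionary, or the rule that one particular object is rearmost and the others are ordered uniformly at random.

We call a pixel a \emph{start} if it is the first position of its owner, and an \emph{end} if it is the last. Starts and ends are not marked in the image.

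\subsection{Formal Statement of the Problem}
\paragraph{Learning:} Given $m,k,d,s,w$ and $S$ images with independent layouts, output the dictionary exactly with probability at least $9/10$.

\subsection{Coverage}
A \emph{segment} of $o$ is an interval of the padded string $bob$ that includes at least one symbol of $o$. It is \emph{clean} in a layout if $o$ is chosen, the segment lies on the canvas, and no other placement meets it. A clean segment is visible under every depth order. For a sufficiently large constant $C_0$, let
\[
S(W)=\big\lceil C_0\,N e^{\gamma(W-1)}\ln m\big\rceil .
\]

\begin{lemma}\label{lem:cover}
Let $W\ge2$. With probability at least $99/100$, every segment of length at most $W$ is clean in at least three of $S(W)$ independent layouts.
\end{lemma}
The proof is in Appendix~\ref{app:prelim}. Since the cost is exponential in $W$, we want to learn from windows that are as short as possible.

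\section{Learning}\label{sec:learning}

We first learn objects that are short enough to be seen whole. Next, we show how to recover objects of any length when their heads are known. Finally, we learn the heads and obtain the general theorem.

\subsection{Objects That Are Seen Whole}
An \emph{island} is a nonempty string $y$ without $b$ such that $byb$ occurs in some image. It is \emph{minimal} if no shorter island is a substring of it.

\begin{lemma}\label{lem:island}
If every object of length at most $\ell$ is an island, then these objects are exactly the minimal islands of length at most $\ell$.
\end{lemma}
\begin{proof}
Every placement that meets an occurrence of an island lies inside it, and the frontmost one is fully visible. So every island contains an object. An island of length at most $\ell$ that is not an object therefore contains a shorter island. Conversely, an object cannot contain a shorter island, since by well-structuredness it contains no other object.
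\end{proof}

Hence $S(s+2)$ images always suffice. For large objects this exceeds $N\ln m$ by a factor $e^{\Theta(k)}$, so we need a way to work with pieces.

\subsection{Learning When the Heads Are Known}
A visible head suggests that an object starts there, much like an endpoint marker. However, the head may be cut short by a second start, whose head is cut short by a third, and so on. We must bound the probability that such a chain imitates a long string.

\begin{definition}[Staircase]
A \emph{staircase} is a nonempty finite set of placements with distinct endpoints. Here we allow arbitrary integer endpoints and repeated objects. The \emph{step} of a placement runs from its endpoint to just before the next endpoint, if there is one. At a position $a$ in the step of $(o,t)$, the staircase \emph{spells} $o[a-t+1]$ if this symbol exists. A staircase with $j$ placements has \emph{weight} $\mu^j$.
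\end{definition}

A layout contains a given staircase with probability at most its weight (Lemma~\ref{lem:basic}).

\begin{definition}[Forgery]
Write a string $y$ of length $3wr$ on an interval $J$, and cut $J$ into $r$ blocks of length $3w$. A \emph{forgery} of $y$ on $J$ is a staircase with endpoints in $J$ that, in every block, has an endpoint among the first $w$ positions and spells $y$ on the last $2w$ positions. A \emph{mirror forgery} is defined by exchanging left and right, using the last positions of placements in place of their endpoints.
\end{definition}

\begin{lemma}\label{lem:forgery}
If $y$ is repeat-free and has length $3wr$, its forgeries on a given interval have total weight at most $(4\gamma e^{4\gamma w})^r$. The same holds for mirror forgeries.
\end{lemma}

\paragraph{Proof Outline} Requiring an endpoint in a block costs a factor of about $\gamma w$. We gain a further factor of $w$ because the $w$ translates of a forgery spell different strings on a fixed window. This gain makes the lemma useful even when $\gamma w$ is not small. See Appendix~\ref{app:forgery}.

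\medskip
Let $\eta>0$ be a sufficiently small constant, chosen after $C_0$. Our two algorithms are designed for the case
\begin{equation}\label{eq:regime}
\gamma w\le \eta\ln(1/\gamma);
\end{equation}
we will see that Lemma~\ref{lem:island} suffices otherwise. They use the parameters
\begin{equation}\label{eq:params}
r_1=\Big\lceil\frac{4\ln(1/\mu)}{\ln(1/\gamma)}\Big\rceil,\quad
r_2=\Big\lceil\frac{12\ln(Nmd)}{\ln(1/\gamma)}\Big\rceil,\quad
\ell_i=3wr_i,\quad U=e^{4\gamma\ell_1},\quad S=S(2\ell_2+1).
\end{equation}

Algorithm~\ref{alg:grow} extends a known prefix $x$ one symbol at a time. The \emph{context} $\kappa(x)$ is $bx$ if $|x|\le\ell_2$, and is the last $\ell_2$ symbols of $x$ otherwise.

\begin{definition}[Continuation]
A string $z$ is a \emph{continuation} of $x$ if:
(1) either $z$ is repeat-free of length $\ell_2$, or $z$ consists of fewer than $\ell_2$ non-background symbols followed by one $b$;
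(2) $\kappa(x)z$ contains no head, except directly after a leading $b$; and
(3) $\kappa(x)z$ occurs in at least three images.
\end{definition}

\begin{algorithm}[ht]
\caption{Grow Objects from Their Heads}\label{alg:grow}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S$ images, the set $H$ of heads
\FOR{each $x\in H$}
\WHILE{the one-symbol string $b$ is not a continuation of $x$}
\STATE if $|x|\ge s$ or $x$ has no continuation, report failure
\STATE append to $x$ the first symbol of any continuation of $x$
\ENDWHILE
\STATE output $x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grow}
Assume \eqref{eq:regime}. With probability at least $98/100$ over the layouts, Algorithm~\ref{alg:grow}, given the true set of heads, outputs the dictionary under all depth orders.
\end{theorem}

\paragraph{Proof Outline} A wrong next symbol requires either a forgery of the continuation or a mirror forgery of the context. Among three images, one of these must happen twice. By Lemma~\ref{lem:forgery}, it is unlikely that any repeat-free string of length $\ell_2$ is forged twice. The full proof is in Appendix~\ref{app:grow}.

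\subsection{The General Case}
It remains to find the heads. Although rear objects can be exponentially rare in an image as a whole, they are not rare next to a background pixel, because a background pixel is itself something that all $k$ objects have missed. A frequency threshold therefore works at these locations, once it is scaled by the frequency of background. Call an object \emph{short} if its length is at most $4\ell_1$, and \emph{long} otherwise.

\begin{algorithm}[ht]
\caption{Learn Objects}\label{alg:learn}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S$ images, with parameters as in \eqref{eq:params}
\STATE $H_0\gets$ the length-$w$ prefixes of the minimal islands of length at most $4\ell_1$
\STATE $\widehat Q\gets$ the fraction of images whose first pixel is $b$; \quad $T\gets kS\widehat Q/(6mU)$
\STATE $Y\gets$ the repeat-free strings $y$ of length $4\ell_1$ that contain no member of $H_0$ and for which $by$ occurs in at least $T$ images
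\STATE $Y'\gets$ the strings $y\in Y$ in which no $y'[1:\ell_1]$, $y'\in Y$, occurs at a position after the first
\STATE $H\gets H_0\cup\{y[1:w]:y\in Y'\}$
\STATE run Algorithm~\ref{alg:grow} with $H$ as the set of heads
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let
\[
L=\min\Big\{s,\ w\Big(1+\frac{\lambda+\ln m}{\ln(2+d/k)}\Big)\Big\}.
\]
There is an algorithm that learns every $w$-well-structured dictionary, under adversarial depth orders, from
\[
S=O\Big(\frac mk\Big(1+\frac sd\Big)^k e^{O(kL/d)}\ln m\Big)
\]
images. Its running time is polynomial in $S$, $d$ and $m$.
\end{theorem}

\paragraph{Proof Outline} If \eqref{eq:regime} fails or $L=s$, then $s=O(L)$ and we use Lemma~\ref{lem:island}. Otherwise we use Algorithm~\ref{alg:learn}, and we show three things.
\begin{enumerate}
\item \textbf{True prefixes pass the threshold.} This follows from the probability that a segment is clean.
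\item \textbf{Every string that passes contains a long true prefix.} A string that follows background and contains no whole object is spelled by a staircase. If no step is long, the staircase needs a forgery or three precisely placed objects. Either is much less likely than one true prefix.
\item \textbf{Line 5 leaves exactly the true heads.} If the true prefix is not at the beginning of the string, line 5 removes the string. Prefixes of objects are never removed.
\end{enumerate}
The full proof is in Appendix~\ref{app:heads}.

\begin{corollary}\label{cor:old}
Under the assumptions \eqref{eq:old} of \cite{BR}, $O(N\ln m)\le O\big(\frac mk(3/2)^k\ln m\big)$ images suffice.
\end{corollary}
\begin{proof}
Since $s<d/2$, the assumptions give $d/k\ge10m2^k$ and $kw<d/12$. Hence $\ln(2+d/k)\ge\ln m+\lambda$, so $L\le2w$ and $kL/d\le1/6$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that each factor in Theorem~\ref{thm:upper} reflects a real obstacle. We assume that $w\ge5\lceil\log_c(ms)\rceil$. Some assumption of this kind is needed, because a well-structured dictionary of $m$ objects of length $s$ exists only if $c^w\ge m(s-w+1)$.

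\begin{theorem}\label{thm:lower}
Suppose $5\lceil\log_c(ms)\rceil\le w\le s$ and $k\le\min\{d,\sqrt m\}$, and let
\[
L'=\min\Big\{s,\ w\Big(1+\frac{\lambda}{\ln(md)}\Big)\Big\}.
\]
Any algorithm that learns all $w$-well-structured dictionaries in the partially random model needs
\[
\Omega\big(N\max\{\ln m,\ e^{\Omega(kL'/d)}\}\big)
\]
images. This holds regardless of running time, even if all objects have length $s$ and the depth rule is known.
\end{theorem}

\paragraph{Proof Outline} There are three obstacles.
\begin{enumerate}
\item \textbf{Rear objects must be seen.} About $m/k$ objects are nearly as hard to see as the rearmost one. This gives $N\ln m$.
\item \textbf{Repeats must be spanned.} Two objects can have the same short substrings, so that a window of length $\Omega(w)$ is needed to tell them apart. This gives $Ne^{\Omega(kw/d)}$.
\item \textbf{Short views can be forged.} We plant pieces of the rearmost object at the beginnings of other objects. Lining up $r$ of them costs about $(md)^{-r}$, whereas uncovering the original costs $e^{-\Theta(\lambda)}$. For $r$ a small multiple of $\lambda/\ln(md)$, an image that shows about $rw$ pixels of the original is typically far more likely to arise without it.
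\end{enumerate}
The proofs are in Appendix~\ref{app:lower}. When $\ln(md)$ and $\ln(2+d/k)$ are comparable, so are $L$ and $L'$, and the two theorems give the following.

\begin{corollary}\label{cor:tight}
Fix $\delta>0$. Assume the hypotheses of Theorem~\ref{thm:lower}, and that $m\le d^{1/\delta}$ and $k\le d^{1-\delta}$. Put
\[
\Delta=\min\Big\{\frac{ks}{d},\ \frac{kw}{d}+\frac{k^2ws}{d^2\ln d}\Big\}.
\]
With constants depending only on $\delta$, the optimal number of images $S^*$ satisfies
\[
\Omega\big(N\max\{\ln m,e^{\Omega(\Delta)}\}\big)\le S^*\le O\big(Ne^{O(\Delta)}\ln m\big).
\]
In particular, $S^*=\Theta(N\ln m)$ when $\Delta=O(1)$.
\end{corollary}

For example, let $w=\Theta(\ln d)$, as for random objects. Within the range of the corollary, $\Theta(N\ln m)$ is then the answer for all $k=O(d/\sqrt s)$. For a more crowded example, take $s=\lfloor d/3\rfloor$, $k=\lfloor d^{2/3}\rfloor$ and $m=d^2$. If objects carry endpoint markers, the bound of \cite[Section 3.1]{BR} is $O(N\ln d)$ images. Without markers, the answer is $N\exp(\Theta(d^{1/3}))$.

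\section{Discussion}

We have shown that well-structured objects can be learned for any number of objects per image. Up to a certain level of crowding, the cost is that of seeing the rear objects. Beyond that level, the learner must wait for views too long for other objects to imitate.

Some gaps remain. We do not determine the constant in the exponent $\Theta(\Delta)$. The lengths $L$ and $L'$ can differ by more than a constant factor when $m$ is superpolynomial in $d$ or $k=d^{1-o(1)}$. Our third lower bound uses a specially built dictionary and a depth order that changes between images, so fewer images may suffice for random dictionaries or for a single fixed order. It would also be interesting to treat a well-structured background, since our method for finding heads relies on recognizing background pixels.

\begin{thebibliography}{9}
\bibitem{BR} A. Blum and K. Ravichandran. A model for combinatorial dictionary learning and inference. \emph{ALT}, PMLR 272:246--288, 2025. Section numbers refer to arXiv:2407.18436.
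\bibitem{BBT} G. Bresler, M. Bresler, and D. Tse. Optimal assembly for high throughput shotgun sequencing. \emph{BMC Bioinformatics} 14(Suppl 5):S18, 2013.
\bibitem{dB} N. G. de Bruijn. A combinatorial problem. \emph{Proc. Kon. Ned. Akad. Wetensch.} 49:758--764, 1946.
\bibitem{UCHIME} R. C. Edgar, B. J. Haas, J. C. Clemente, C. Quince, and R. Knight. UCHIME improves sensitivity and speed of chimera detection. \emph{Bioinformatics} 27:2194--2200, 2011.
\bibitem{GR} Y. Gousseau and F. Roueff. The dead leaves model: general results and limits at small scales. arXiv:math/0312035, 2003.
\bibitem{LW} E. S. Lander and M. S. Waterman. Genomic mapping by fingerprinting random clones: a mathematical analysis. \emph{Genomics} 2:231--239, 1988.
\bibitem{MBT} A. S. Motahari, G. Bresler, and D. Tse. Information theory of DNA shotgun sequencing. \emph{IEEE Trans. Inform. Theory} 59:6273--6289, 2013.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
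\bibitem{Ukk} E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. \emph{Theoret. Comput. Sci.} 92:191--211, 1992.
\end{thebibliography}

\appendix

\section{Details of Preliminaries}\label{app:prelim}

\subsection{Probabilities of Placements and Segments}
An object $o$ has $d+|o|$ possible endpoints. Exactly $d-W+1$ of them make it miss a given interval of $W$ canvas pixels, and exactly $d-W+1$ put a given segment of length $W$ on the canvas. Let $q_o=d/(d+|o|)\in[2/3,1]$, and let $K$ be the set of chosen objects. Every pixel is background with the same probability
\[
Q=\EE\prod_{o\in K}q_o\ge(1+s/d)^{-k}.
\]
Put $\pi=2kQ/m=d\mu Q$, so that $\pi\ge2/N$.

\begin{lemma}\label{lem:basic}
(a) A layout contains $j$ given distinct placements with probability at most $\mu^j$.
(b) It contains them and leaves a given pixel as background with probability at most $\mu^jQ$.
(c) A given segment of length $W$ is clean with probability at least $\frac\pi3e^{-\gamma(W-1)}$.
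\end{lemma}
\begin{proof}
For a set $A$ of $j\le k$ objects, let $Q_A=\EE[\prod_{o\in K\setminus A}q_o\mid A\subseteq K]$. Draw $K$ without conditioning, and then draw a uniform $(k-j)$-subset $K'$ of $K\setminus A$. By symmetry, $K'$ is uniform among the $(k-j)$-sets disjoint from $A$, so $Q_A=\EE\prod_{o\in K'}q_o$. Since $K'$ omits exactly $j$ members of $K$,
\[
Q\le Q_A\le(3/2)^jQ .
\]
The events in (a) and (b) are impossible unless the placements use a set $A$ of $j\le k$ distinct objects. Their probabilities are then at most $(k/(md))^j$ and $(k/(md))^jQ_A$, which proves both parts. The probability in (c) equals
\[
\frac km\,q_o\,Q_{\{o\}}\Big(1-\frac{W-1}{d}\Big)^k\ge\frac\pi3\Big(1-\frac{W-1}{d}\Big)^k .
\]
Finally, $W-1\le s+1\le2d/3$, and $1-x\ge e^{-2x}$ on $[0,2/3]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $g=\lfloor1/\gamma\rfloor$. In each padded object $bob$, take the segments of length $W+g$ that begin at positions $1+i(g+1)\le|o|+1$, $i\ge0$, truncating them at the right end if necessary. Every segment of length at most $W$ lies in one of these, and there are at most $1+\gamma s\le2m$ per object. By Lemma~\ref{lem:basic}(c), each is clean in at least $\frac{2}{3e}C_0\ln m\ge\frac15C_0\ln m$ layouts in expectation. By the Chernoff bound, its count is below half its mean with probability at most $m^{-C_0/40}$. A union bound over $2m^2$ segments finishes the proof.
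\end{proof}

\subsection{Changes of Owner}
\begin{lemma}\label{lem:owner}
The following hold in every scene.
(a) If the owner of pixel $a$ covers pixel $a+1$ but does not own it, then $a+1$ is a start. A non-background pixel that follows a background pixel is also a start.
(b) Suppose that an interval $J$ of the canvas begins with a start, and that the image on $J$ has no object as a substring. Then $J$ contains no background, and the owners of the starts in $J$ form a staircase that spells the image on $J$.
\end{lemma}
\begin{proof}
In the first case of (a), the owner of $a+1$ is in front of the owner of $a$, so it cannot cover $a$. In the second case, nothing covers the preceding pixel.

For (b), follow the owner of the first pixel of $J$ until it first fails to own a pixel of $J$. It has not been displayed in full, so it covers that pixel, which is a start by (a). Repeat from there.
\end{proof}

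\section{Proofs for Learning Algorithms}

Every event whose probability we bound in this appendix depends only on the layouts. The conclusions therefore hold for all depth orders at once. We repeatedly use the identity
\begin{equation}\label{eq:total}
\text{total weight of all staircases with endpoints in a given $n$-set}=(1+\gamma)^n-1,
\end{equation}
which holds because each position carries either no placement or one of $m$ placements of weight $\mu$.

Condition \eqref{eq:regime} implies $\gamma\le\eta\ln(1/\gamma)$. By taking $\eta$ small we may therefore assume that $\gamma$, $\mu$ and $1/d$ are below any desired constant. Also $r_1\le5\ln(1/\mu)/\ln(1/\gamma)$, so $U\le\mu^{-60\eta}$; and $1/\mu\le Nmd$. For small $\eta$, condition \eqref{eq:regime} thus gives
\begin{equation}\label{eq:small}
4\gamma e^{19\gamma w}\le\gamma^{1/2},\qquad
(4\gamma e^{4\gamma w})^{r_1}\le\mu^2,\qquad
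U\le\mu^{-1/20},\qquad \ell_2>2\ell_1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:forgery}}\label{app:forgery}
\begin{proof}
What a forgery spells on the last $2w$ positions of a block depends only on the placements with endpoints in that block. A forgery is therefore a disjoint union of $r$ one-block forgeries, and its weight is the product of theirs. So it suffices to treat $r=1$ and $J=[1,3w]$.

Let $\mathcal F$ be the set of forgeries. For $0\le i<w$, obtain $\mathcal F_i$ by translating every member of $\mathcal F$ to the right by $i$. A member of $\mathcal F_i$ spells $y[2w+1-i:3w-i]$ on $[2w+1,3w]$. These $w$ strings are distinct because $y$ is repeat-free, so the families $\mathcal F_i$ are disjoint. Each has the same total weight as $\mathcal F$, and all their endpoints lie in $[1,4w]$. By \eqref{eq:total},
\[
w\cdot\operatorname{weight}(\mathcal F)\le(1+\gamma)^{4w}-1\le4\gamma w\,e^{4\gamma w}.
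\]
Reversing all strings gives the statement for mirror forgeries.
\end{proof}

\subsection{Known Heads (Theorem~\ref{thm:grow})}\label{app:grow}

\begin{claim}\label{cl:twice}
With probability at least $99/100$, no repeat-free string of length $\ell_2$ has forgeries on canvas intervals in two different layouts, and none has mirror forgeries on canvas intervals in two different layouts.
\end{claim}
\begin{proof}
Fix two layouts and intervals $J,J'$ of length $\ell_2$. The staircases with endpoints in $J$ have total weight at most $e^{\gamma\ell_2}$. All strings forged on $J$ by one such staircase agree on the last $2w$ positions of every block, so they have the same forgeries on $J'$. If one of these strings is repeat-free, Lemma~\ref{lem:forgery} bounds the weight of those forgeries. By Lemma~\ref{lem:basic}(a) and independence, a common repeat-free string is forged on $J$ and $J'$ with probability at most $e^{\gamma\ell_2}(4\gamma e^{4\gamma w})^{r_2}$. The same bound holds for mirror forgeries.

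There are at most $S^2d^2$ choices of the pair of layouts, the intervals and the direction, and $S\le2C_0Nm\,e^{2\gamma\ell_2}$. By \eqref{eq:params} and \eqref{eq:small}, the failure probability is at most
\[
4C_0^2(Nmd)^2\big(4\gamma e^{19\gamma w}\big)^{r_2}\le4C_0^2(Nmd)^{-4}\le1/100.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:wrong}
Let $x$ be a prefix of an object $o$ with $w\le|x|<|o|$. Let $z$ be a continuation of $x$ with $z[1]\ne o[|x|+1]$. For every image containing $\kappa(x)z$, the layout contains a forgery of $z$ or a mirror forgery of $\kappa(x)$ on a canvas interval. In either case the forged string is repeat-free of length $\ell_2$.
\end{claim}
\begin{proof}
Fix an occurrence of $\kappa(x)z$, and let $a$ be the pixel that shows $z[1]$.

\emph{Case 1: the occurrence has a start $a'\le a$ that does not directly follow a leading $b$.} The part of the occurrence from $a'$ onward contains no head, and hence no object. By Lemma~\ref{lem:owner}(b), it has no background and is spelled by a staircase in the layout. In particular, $z$ is repeat-free of length $\ell_2$. No step has $w$ pixels in this part, since it would display a head. So any $w$ consecutive pixels of $z$ include an endpoint, and the placements with endpoints in the interval of $z$ form a forgery of $z$.

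\emph{Case 2: there is no such start.} By Lemma~\ref{lem:owner}(a), a placement that owns a pixel of the context then owns all later pixels up to $a$ that it covers.

Suppose $\kappa(x)=bx$. The pixel after $b$ is a start, and its owner displays at least its first $w$ symbols. Its head is thus $x[1:w]$, so it is a placement of $o$. It covers $a$ and so owns it, contradicting the choice of $z$.

Hence $\kappa(x)$ is a substring of $o$ of length $\ell_2$, and so is repeat-free. If $w$ consecutive pixels of it had one owner, well-structuredness would make that owner a placement of $o$ aligned with $x$. It would own $a$, giving the same contradiction. So the owner changes within any $w$ consecutive pixels of the context. There are no starts there, so by Lemma~\ref{lem:owner}(a) each change directly follows an end. The owners of these ends form a mirror forgery of $\kappa(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
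Assume the events of Claim~\ref{cl:twice} and of Lemma~\ref{lem:cover} with $W=2\ell_2+1$. Let $x$ be a prefix of $o$ with $|x|\ge w$. Let $z$ be the next $\ell_2$ symbols of $ob$ after $x$, or all remaining symbols if there are fewer. Then $\kappa(x)z$ is a segment of length at most $2\ell_2+1$, so it occurs in three images. By well-structuredness, $z$ is a continuation. In particular, the loop stops if $x=o$.

If $x\ne o$, every continuation begins with $o[|x|+1]$. Otherwise, Claim~\ref{cl:wrong} applies to three images, and two of them give the same alternative, contradicting Claim~\ref{cl:twice}. So the algorithm appends the correct symbol, and the theorem follows by induction.
\end{proof}

\subsection{The General Case (Theorem~\ref{thm:upper})}\label{app:heads}

Assume \eqref{eq:regime} until the final proof of this subsection. Call $y$ \emph{eligible} if it is repeat-free, has length $4\ell_1$, and contains no head of a short object. An eligible string is \emph{good} if
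\begin{enumerate}
\item[(i)] $y[1:\ell_1]$ contains a head, and
\item[(ii)] $y$ contains $o[1:\ell_1]$ for some long object $o$.
\end{enumerate}
Otherwise it is \emph{bad}. Let $J=[1,4\ell_1]$. Let $Z(y)$ be the total weight of the staircases that have all endpoints in $J$, have an endpoint at $1$, and spell $y$ on $J$. A staircase spells at most one string on $J$, so
\begin{equation}\label{eq:sumZ}
\sum_yZ(y)\le\gamma(1+\gamma)^{4\ell_1-1}\le\gamma U .
\end{equation}

\begin{claim}\label{cl:badweight}
If $y$ is bad, then $Z(y)\le4\mu^{3/2}U^2$.
\end{claim}
\begin{proof}
Cut $J$ into four quarters, and truncate all steps to $J$. Call a quarter \emph{dense} for a staircase if any $w$ consecutive positions in it include an endpoint. For a staircase counted by $Z(y)$, the placements with endpoints in a dense quarter forge that quarter of $y$. By Lemma~\ref{lem:forgery}, \eqref{eq:total} and \eqref{eq:small}, those with a given dense quarter have total weight at most $\mu^2U$.

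If (i) fails, no step has $w$ positions in the first quarter. That quarter is then dense, and we are done.

Suppose (ii) fails. As $y$ has no head of a short object, every step has length less than $\ell_1$. Call a step \emph{large} if it is not the first step and has length at least $w$. The first step lies in the first quarter, and any step meets at most two quarters. So if there is at most one large step, one of the last three quarters is dense. Such staircases have total weight at most $3\mu^2U$.

A large step belongs to a placement $(o,t)$ such that the head of $o$ occurs in $y$ at position $t$. Here $t$ determines $o$, and $o$ determines $t$ because $y$ is repeat-free. So there are at most $n=\min\{m,4\ell_1\}$ such placements. Choose the first placement, two placements with large steps, and then the rest. This bounds the weight of the staircases with at least two large steps by $\gamma(n\mu)^2U$. Using $n^2\le m^{1/2}(4\ell_1)^{3/2}$ and $x^{3/2}\le e^x$, we get
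\[
\gamma(n\mu)^2U\le\mu^{3/2}(4\gamma\ell_1)^{3/2}U\le\mu^{3/2}U^2 .
\]
Adding the two contributions proves the claim.
\end{proof}

Let $M=S\pi/U$. Since $\pi\ge2/N$ and $\ell_2>2\ell_1$, we have $M\ge2C_0\ln m$.

\begin{claim}\label{cl:counts}
With probability at least $97/100$, the following hold under all depth orders:
(a) $M/24\le T\le M/6$;
(b) for every long object $o$, the string $b\,o[1:4\ell_1]$ occurs in at least $M/6$ images;
(c) for every bad $y$, the string $by$ occurs in fewer than $M/24$ images.
\end{claim}
\begin{proof}
We show that each part fails with probability at most $1/100$ when $C_0$ is large.

For (a), note that $T=(M/12)(\widehat Q/Q)$. The variable $S\widehat Q$ is binomial with mean $SQ\ge C_0\ln m$, so the Chernoff bound gives $Q/2\le\widehat Q\le2Q$ with the required probability.

For (b), Lemma~\ref{lem:basic}(c) shows that the segment is clean in at least $M/3$ layouts in expectation. The Chernoff bound and a union bound give failure probability at most $me^{-M/24}$.

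For (c), an eligible string contains no object. So if $by$ occurs with $b$ at pixel $a$, then by Lemma~\ref{lem:owner} the layout leaves $a$ as background and contains the translate by $a$ of a staircase counted by $Z(y)$. Let $p_y$ be the probability that a layout has this property for some $a$. Lemma~\ref{lem:basic}(b) gives
\[
p_y\le dQZ(y)=\pi Z(y)/\mu .
\]
Put $t=\lceil M/24\rceil\ge2$ and $\phi_y=eSp_y/t\le66\,UZ(y)/\mu$. At least $t$ layouts have the property with probability at most $\binom Stp_y^t\le\phi_y^t$. By \eqref{eq:sumZ}, $\sum_y\phi_y\le66mU^2$. For bad $y$, Claim~\ref{cl:badweight} and \eqref{eq:small} give
\[
\phi_y\le264\,\mu^{1/2}U^3\le264\,\mu^{1/4}U^{-2}\le\tfrac12U^{-2}.
\]
Therefore
\[
\sum_{y\text{ bad}}\phi_y^t\le66mU^2\big(\tfrac12U^{-2}\big)^{t-1}\le132\,m\,2^{-t}\le1/100.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the fact that $\ln(2+d/k)=\ln(2+2/\gamma)\le2\ln(1/\gamma)$ when $\gamma\le1/4$.

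First suppose that \eqref{eq:regime} holds and $L<s$, and run Algorithm~\ref{alg:learn}. The events of Lemma~\ref{lem:cover} (with $W=2\ell_2+1$), Claim~\ref{cl:twice} and Claim~\ref{cl:counts} all hold with probability at least $95/100$. Assume that they do. Since $4\ell_1+2\le2\ell_2+1$, Lemma~\ref{lem:island} shows that $H_0$ is the set of heads of short objects. By Claim~\ref{cl:counts}, $Y$ contains $o[1:4\ell_1]$ for every long $o$, and all members of $Y$ are good.

Line 5 does not remove $o[1:4\ell_1]$. If it did, property (i) would give a head inside $o$ at a position after the first, contradicting well-structuredness. Conversely, let $y\in Y'$. By (ii), it contains $o[1:\ell_1]$ for some long $o$. Since $o[1:4\ell_1]\in Y$, this occurrence is at the first position, so $y[1:w]$ is a head. Thus $H$ is exactly the set of heads, and the proof of Theorem~\ref{thm:grow} shows that the output is correct. Moreover,
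\[
\ln(Nmd)\le\lambda+2\ln m+\ln(d/k),
\]
so $\ell_2=O(L)$, and $S(2\ell_2+1)$ satisfies the stated bound.

Now suppose that \eqref{eq:regime} fails. If $\gamma\le1/4$, then $\gamma w>\frac\eta2\ln(2+d/k)$. If $\gamma>1/4$, then $\gamma w>\frac14>\frac1{10}\ln(2+d/k)$. Since $w\lambda=\gamma ws/2$, both cases give $s=O(L)$. Here, and also when $L=s$, we output the minimal islands of length at most $s$ in $S(s+2)$ images. This is correct by Lemmas~\ref{lem:cover} and~\ref{lem:island}, and $S(s+2)$ satisfies the stated bound.

Both procedures count and compare substrings of the images a polynomial number of times.
\end{proof}

\section{Proofs for Lower Bounds}\label{app:lower}

We assume the hypotheses of Theorem~\ref{thm:lower}, and $S$ denotes the number of images used by a successful learner. All objects have length $s$. Put $D=d+s$, $q=d/D\ge2/3$ and $h=\lfloor w/5\rfloor$. A given segment of length $g+1$ is clean with probability
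\begin{equation}\label{eq:cleanupper}
\frac km\Big(\frac{d-g}{D}\Big)^k\le\frac{e^{-kg/d}}{N}.
\end{equation}
In particular, a given symbol of the rearmost object is visible with probability exactly $1/N$.

We use the standard two-point method \cite[Chapter 2]{Tsy}. If two different dictionaries have image laws $P_0$ and $P_1$, a successful learner forces $\mathrm{TV}(P_0^{\otimes S},P_1^{\otimes S})\ge4/5$. This distance is at most $S\cdot\mathrm{TV}(P_0,P_1)$. It is also at most $\sqrt{S\,\mathcal H^2}$, where $\mathcal H^2=\sum_I(\sqrt{P_0(I)}-\sqrt{P_1(I)})^2$.

A de Bruijn sequence of order $h$ is a string of length $c^h+h-1$ in which each string of length $h$ occurs once (see \cite{dB}; for any $c$, one is given by an Euler tour of the de Bruijn graph). Since $c^h\ge ms$, we can cut $m$ disjoint \emph{base objects} of length $s$ from it.

\begin{lemma}\label{lem:plant}
Overwrite, arbitrarily, at most one interval of length at most $h$ in each base object. The result is $w$-well-structured, and each resulting string determines the base object it came from.
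\end{lemma}
\begin{proof}
Compare two windows of length $w\ge5h$ at different locations. Delete the offsets that are overwritten in either window. At least $3h$ offsets remain, in at most three intervals, so some $h$ consecutive offsets remain. The base objects differ on these, so the windows differ. The same argument applies to any altered versions of two different base objects.
\end{proof}

\subsection{Rear Objects Must Be Seen}
\begin{lemma}\label{lem:lbcover}
$S=\Omega(N\ln(2m/k))$.
\end{lemma}
\begin{proof}
Fix a depth order on the base objects. Mark the $n=\lfloor m/k\rfloor$ rearmost ones, and replace the first symbol of each by an independent uniform bit. By Lemma~\ref{lem:plant}, different bits give different well-structured dictionaries. Let $V$ count the bits that are visible in none of the $S$ images. Given any layouts with $V>0$, the learner errs with probability at least $1/2$. Hence $\PP[V>0]\le1/5$. Considering only the rearmost object gives $S\ge4N/5$, which proves the lemma for $n\le3$.

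Let $n\ge4$. Condition on one or two particular marked objects being chosen, and let $X$ count the other marked objects that are chosen. Any $j$ of those are all chosen with probability at most $(k/m)^j$, so
\[
\EE\,q^{-X}\le\EE(1+\tfrac12)^X\le\Big(1+\frac{k}{2m}\Big)^n\le e^{1/2}.
\]
A bit is visible only if it lies on the canvas and all chosen unmarked objects miss it. So, in one image, the probability $p_i$ of seeing bit $i$ and the probability $p_{ij}$ of seeing two different bits $i,j$ satisfy
\[
p_i\le\frac km\,q^ke^{1/2}\le\frac2N\le\frac12,\qquad
p_{ij}\le\Big(\frac km\Big)^2q^{k-1}e^{1/2}\le\frac{3}{nN}.
\]
Suppose $S\le\frac18N\ln n$. Then $\EE V\ge ne^{-4S/N}\ge\sqrt n\ge2$. Also
\[
1-p_i-p_j+p_{ij}\le(1-p_i)(1-p_j)(1+4p_{ij}),\qquad (1+4p_{ij})^S\le e^{3\ln n/(2n)}\le2 .
\]
Thus $\EE V^2\le\EE V+2(\EE V)^2$, and $\PP[V>0]\ge(\EE V)^2/\EE V^2\ge2/5$, a contradiction.
\end{proof}

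\subsection{Repeats Must Be Spanned}
\begin{lemma}\label{lem:lbrepeat}
$S=\Omega(Ne^{kw/(20d)})$.
\end{lemma}
\begin{proof}
Since $k\le d$, Lemma~\ref{lem:lbcover} covers $w<10$. Otherwise let $g=\lfloor(h-2)/4\rfloor$, so that $g\ge0$ and $g\ge w/20-2$. Fix a depth order. Form two dictionaries by overwriting the beginning of the rearmost object $x$ with $0^{2g}\,01\,0^{2g}$ or with $0^{2g}\,10\,0^{2g}$. Call the two positions where they differ \emph{central}.

We couple the two image laws. They agree if $x$ is not chosen. Otherwise fix the other placements, and call a maximal canvas interval that they leave uncovered a \emph{gap}. Different gaps are separated by at least $s$ covered pixels, so $x$ meets at most one gap.

Consider a gap of length $n\le2g+1$. Exactly $n+1$ endpoints of $x$ put a central position in it. In either dictionary, these endpoints fill the gap with the all-zero string once, and with each binary string having a single $1$ once. We match these endpoints so that the images agree. We match every endpoint not treated in this way with itself.

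The images can now differ only if a central position lies in a gap longer than $2g+1$. Then that position, together with the $g$ positions on one side of it, is clean. There are at most four such segments, so \eqref{eq:cleanupper} gives $\mathrm{TV}(P_0,P_1)\le4e^{-kg/d}/N$. Hence $S\ge Ne^{kg/d}/5$, and the lemma follows from $k\le d$.
\end{proof}

\subsection{Short Views Can Be Forged}
\begin{lemma}\label{lem:lbforge}
There is a constant $C_1$ such that, if $\lambda\ge C_1\ln(md)$, then $S=\Omega(Ne^{kR/(5d)})$, where
\[
r=\Big\lfloor\frac{\lambda}{20\ln(mD)}\Big\rfloor,\qquad R=\min\{rh,\lfloor s/200\rfloor\}.
\]
\end{lemma}

We have $s\ge\lambda$ and $k\ge2\lambda$. Taking $C_1$ large therefore makes $\lambda$, $s$ and $k$ large, and ensures $r,R\ge1$.

\paragraph{Construction} Choose a base object $x$, and let $x_\theta$ be $x$ with its $R$th symbol set to $\theta\in\{0,1\}$. We call this symbol \emph{marked}. Cut $x_\theta[1:2R]$ into at most $2r$ consecutive pieces of length at most $h$. A \emph{$\theta$-kit} has one further base object for each piece, with its beginning overwritten by that piece. Make $k$ kits for each value of $\theta$, all disjoint. This uses at most $4rk\le k^2/10\le m-1$ objects.

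Dictionary $\theta$ consists of $x_\theta$, all the kits of both kinds, and the remaining base objects. Both dictionaries are well-structured by Lemma~\ref{lem:plant}, and they differ only in the marked symbol. The object $x$ is always rearmost, and the other chosen objects are ordered uniformly at random. We number their depths $1,2,\dots$ from the front.

Let $n=\lfloor k/4\rfloor\ge k/5$. In a scene where the marked symbol is visible at pixel $a$, let
\[
J=[a-R+1,a+R]\cap[1,d],
\]
the part of the canvas on which $x[1:2R]$ lies. Let $v$ count the placements, other than that of $x$, that have depth greater than $n$ and meet $J$. Call such a scene \emph{ordinary} if the first $n$ placements cover every canvas pixel outside $J$, and $v\le\lambda/20$.

Write the image law of dictionary $\theta$ as
\[
P_\theta=F+G_\theta+B_\theta .
\]
Here $F$ is the contribution of scenes where the marked symbol is not visible, which does not depend on $\theta$. The term $G_\theta$ comes from ordinary scenes, and $B_\theta$ from the rest.

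\begin{claim}\label{cl:ordinary}
The total mass of $G_\theta$ is at most $1/N$, and that of $B_\theta$ is at most $4e^{-kR/(5d)}/N$.
\end{claim}
\begin{proof}
The marked symbol is visible with probability $1/N$. Condition on its being visible at pixel $a$. The other endpoints are then independent and uniform on the $d$ values that miss $a$. Exactly $\min\{s,|a-a'|\}$ of these values cover another given pixel $a'$.

If the first $n$ placements miss a pixel $a'\notin J$ with $|a-a'|\le s$, they miss all pixels from $a$ to $a'$, including $a-R$ or $a+R$. So they fail to cover the complement of $J$ with probability at most
\[
2e^{-nR/d}+de^{-ns/d}\le2e^{-kR/(5d)}+e^{-\lambda/10}.
\]
Each later placement meets $J$ with probability $(|J|-1)/d\le2R/d$, so $v$ is binomial with mean at most $\lambda/100$. By the Chernoff bound, $\PP[v>\lambda/20]\le(e/5)^{\lambda/20}\le e^{-\lambda/40}$. The claim follows because $kR/d\le\lambda/200$.
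\end{proof}

\begin{claim}\label{cl:dominate}
For every image $I$ and each $\theta$, we have $F(I)\ge e^{\lambda/10}G_\theta(I)$.
\end{claim}
\begin{proof}
Fix $\theta$. The \emph{record} $\rho$ of an ordinary scene consists of the placement of $x$, the first $n$ placements in order, and the ordered list of the $v$ later placements that meet $J$. The record determines the image. Let $q_J=(d-|J|+1)/D\le q$ be the probability that a placement misses $J$, and write $(u)_j=u(u-1)\cdots(u-j+1)$. Choosing the depths of the $v$ listed placements gives
\[
\PP[\rho]=\frac{k}{mD}\binom{k-1-n}{v}\frac{q_J^{\,k-1-n-v}}{(m-1)_{n+v}\,D^{n+v}} .
\]

Since $n+v<k$, some $\theta$-kit has no object in the record. Take the first such kit. For each piece of $x_\theta[1:2R]$ that meets the canvas, place the corresponding kit object so that its copy of the piece lies where the original lies. This gives $j$ legal placements, with $1\le j\le2r$ and $2n+j\le k$. Let $A_\rho$ be the event that:
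\begin{enumerate}
\item $x$ is not chosen, and the first $n$ placements are those of the record;
\item among depths $n+1,\dots,2n$, the placements meeting $J$ are exactly the $v$ listed ones, in order;
\item depths $2n+1,\dots,2n+j$ hold the $j$ kit placements, in decreasing order of endpoint.
\end{enumerate}

Every scene in $A_\rho$ has the same image as $\rho$. Outside $J$, the first $n$ placements determine the image. Inside $J$, the same placements lie in front in the same order, and behind them the kit covers $J$ and displays what $x_\theta$ would display.

The events $A_\rho$ are disjoint for different records. Indeed, the placement at depth $2n+1$ determines the endpoint of $x$ in $\rho$, and hence $J$. The first $2n$ placements then determine the rest of $\rho$.

Finally,
\[
\PP[A_\rho]=\Big(1-\frac km\Big)\binom nv\frac{q_J^{\,n-v}}{(m-1)_{n+v+j}\,D^{n+v+j}} .
\]
As $1-k/m\ge1/2\ge k/(mD)$, we obtain
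\[
\frac{\PP[A_\rho]}{\PP[\rho]}\ge\frac{\binom nv}{\binom kv}\;q^{-(k-1-2n)}\,(mD)^{-2r}.
\]
Since $v\le\lambda/20\le k/40$, the first factor is at least $((n-v)/k)^v\ge10^{-\lambda/20}$. Since $\ln(1+u)\ge0.8u$ on $[0,1/2]$, the second is at least $(1+s/d)^{k/2-1}\ge\frac23e^{0.4\lambda}$. The third is at least $e^{-\lambda/10}$. Their product is at least $\frac23e^{0.18\lambda}\ge e^{\lambda/10}$. Summing over the records with image $I$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lbforge}]
The function $(u,u')\mapsto(\sqrt u-\sqrt{u'})^2$ is subadditive, by the Cauchy--Schwarz inequality, and is at most $u+u'$. Therefore
\[
\mathcal H^2\le\sum_{I:F(I)>0}\frac{(G_0(I)-G_1(I))^2}{4F(I)}+\sum_I\big(B_0(I)+B_1(I)\big),
\]
where we used that $G_0$ and $G_1$ vanish wherever $F$ does. By Claim~\ref{cl:dominate}, each term of the first sum is at most $\frac14e^{-\lambda/10}(G_0(I)+G_1(I))$. Claim~\ref{cl:ordinary} now gives $\mathcal H^2\le9e^{-kR/(5d)}/N$. The lemma follows from $S\mathcal H^2\ge(4/5)^2$.
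\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $k\le\sqrt m$, Lemma~\ref{lem:lbcover} gives $S=\Omega(N\ln m)$. If $\lambda<C_1\ln(md)$, then $L'=O(w)$, and Lemma~\ref{lem:lbrepeat} gives the exponential bound. Otherwise $R=\Omega(\min\{s,w\lambda/\ln(md)\})=\Omega(L')$, and Lemma~\ref{lem:lbforge} gives it.
\end{proof}

\end{document}
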